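# A short proof for query learning of residual tree automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasprzik states that her learner MATRES infers the canonical residual automaton of a regular tree language of index $I_L$ with at most $I_L^2$ equivalence queries and, for a fixed alphabet, polynomially many membership queries. We derive these guarantees from an induction over states, one pass through each counterexample, and a single counter. The treatment of counterexamples has to be corrected first, since the printed algorithm can run forever on a language of four trees. For the corrected learner we obtain all three conclusions of her theorem, with a smaller bound on membership queries.

**Keywords:** Grammatical inference, query learning, residual tree automata, observation tables

## 1 Introduction

Query learning is the branch of Grammatical Inference in which a learner identifies an unknown language $L$ by questioning a teacher. We consider two kinds of questions.

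- *Membership queries (MQs):* The teacher says whether a given tree belongs to $L$.
- *Equivalence queries (EQs):* The teacher confirms that a given automaton recognizes $L$, or returns a *counterexample* on which it errs.

Angluin [1] learned deterministic string automata in this setting by means of an observation table. Bollig et al. [2] extended her method to the residual automata of Denis et al. [5], which can be exponentially smaller. Residual tree automata are due to Carme et al. [3], and Kasprzik [8] adapted the learner of [2] to them under the name MATRES.

We take Theorem 4 of [8] as the main theorem of that paper. Let $I_L$ be the index of $L$, $\rho$ the maximal rank in the alphabet $\Sigma$, and $\zeta$ the size of the largest counterexample received (1 if there is none). The theorem asserts that MATRES asks at most $I_L^2$ EQs, fills at most

$$(\zeta I_L+(\zeta I_L)^\rho|\Sigma|)\cdot\zeta I_L^2 \tag{1}$$

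table cells, and returns the canonical residual automaton for $L$.

**For the algorithm as printed, this statement is false.** Appendix A.1 gives a language with $I_L=4$ on which MATRES can be made to ask any number of EQs. We therefore change the step that processes a counterexample, keep the tables and hypotheses as they are, and prove the whole statement for the resulting learner. We also prove that the printed algorithm returns the right automaton whenever it halts. The other residual learner of [8], RESI, fails as well (Appendix A.2). All of this refers to the report [8]; we have not compared it with the journal article [9].

The argument in [8] follows [2]. It obtains canonicity from four lemmata, the central one being an induction over contexts that needs a closure condition on the columns. It then tracks four counters and treats positive and negative counterexamples separately. We need no such lemma or closure condition, use one counter, and treat both kinds of counterexample at once.

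Several ingredients are known. Extracting a single column from a counterexample is due to Rivest and Schapire [10]. Van Heerdt et al. [7] and Chubachi et al. [4] carried this over to residual string automata. Replacing subtrees of a counterexample by representatives is the technique of Drewes and Högberg [6], based on Shapiro [11]. Our procedure EXTRACT combines these ideas, and our counter combines three of the four quantities used in [2, 8]. What we add is the induction in Theorem 1, the monotonicity in Lemma 2, and the two examples.

Section 2 fixes notation, Section 3 contains the learner and the complete proof, and Section 4 compares it with the earlier arguments.

## 2 Preliminaries

### 2.1 Trees

Let $\Sigma$ be a finite ranked alphabet, with $\Sigma_n$ the set of symbols of rank $n$ and $\Sigma_0\neq\emptyset$. The size $|t|$ of a tree is its number of nodes. A *context* is a tree $e$ with exactly one leaf labeled by the extra symbol $\Box$, and $e[t]$ is the result of substituting $t$ for that leaf.

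A *finite-state tree automaton (FTA)* has a finite set $Q$ of states, some of them accepting, and transitions $f(q_1,\dots,q_n)\to q$ with $f\in\Sigma_n$, $n\ge0$. We let it read trees over $\Sigma\cup Q$, in which states may occur as leaves. Put $\delta^*(q)=\{q\}$, and let $\delta^*(f(u_1,\dots,u_n))$ consist of all $q$ for which there is a transition $f(q_1,\dots,q_n)\to q$ with $q_i\in\delta^*(u_i)$ for all $i$. A tree $u$ is *accepted* if $\delta^*(u)$ contains an accepting state. The FTA *recognizes* the set of accepted trees over $\Sigma$. For every context $d$, cutting a run at the position of $\Box$ shows that

$$d[u]\text{ is accepted}\iff d[q]\text{ is accepted for some }q\in\delta^*(u). \tag{2}$$

Trees and contexts are over $\Sigma$ unless we say otherwise.

### 2.2 Residual languages

**Definition 1** *A member of a finite family of sets is* prime *if it has an element that lies in no member strictly contained in it. We call such an element a* witness.

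By induction along inclusion, every member is the union of the prime members it contains.

Fix a regular tree language $L$. The *residual* of a tree $t$ is the set of contexts $t^{-1}L=\{e\mid e[t]\in L\}$. The *index* $I_L$ is the number of residuals, which is finite. Exchanging one argument at a time shows that the residual of $f(t_1,\dots,t_n)$ depends only on $f$ and the residuals of the $t_i$.

**Definition 2** ([3]) *The states of the* canonical residual automaton $\mathcal R_L$ *are the prime residuals. A state is accepting if it contains $\Box$. For states $y$ and $t_1^{-1}L,\dots,t_n^{-1}L$, there is a transition $f(t_1^{-1}L,\dots,t_n^{-1}L)\to y$ iff $y\subseteq f(t_1,\dots,t_n)^{-1}L$.*

### 2.3 Observation tables

A *table* $T$ for $L$ is given by a finite subtree-closed set $\mathrm{RED}$ of trees and a finite set $E$ of contexts with $\Box\in E$. Let

$$S=\{f(s_1,\dots,s_n)\mid n\ge0,\ f\in\Sigma_n,\ s_1,\dots,s_n\in\mathrm{RED}\}.$$

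Then $\mathrm{RED}\subseteq S$. For $s\in S$ and $e\in E$, a *cell* records whether $e[s]\in L$. The *rows* of $T$ are the sets $row(s)=s^{-1}L\cap E$ for $s\in S$. Equal sets count as one row, so there are at most $I_L$ rows. Primality of a row refers to this family.

**Definition 3** ([2, 8]) *$T$ is* R-closed *if every prime row is the row of a tree in $\mathrm{RED}$. It is* R-consistent *if, for all $f\in\Sigma_n$ and $s_i,s_i'\in\mathrm{RED}$,*

$$row(s_i)\subseteq row(s_i')\text{ for all }i\quad\Longrightarrow\quad row(f(s_1,\dots,s_n))\subseteq row(f(s_1',\dots,s_n')).$$

If this implication fails, then changing the arguments one by one shows that it fails for a change in a single argument. Thus the cells exhibit $s,s'\in\mathrm{RED}$, $e\in E$, and a context $g=f(s_1,\dots,\Box,\dots,s_n)$ whose other arguments are in $\mathrm{RED}$, such that

$$row(s)\subseteq row(s'),\qquad e[g[s]]\in L,\qquad e[g[s']]\notin L. \tag{3}$$

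An R-closed and R-consistent table defines an FTA $\mathcal R_T$. Its state set $Q$ consists of the prime rows, and a state is accepting if it contains $\Box$. For each $q\in Q$ choose $s_q\in\mathrm{RED}$ with $row(s_q)=q$, and put

$$f(q_1,\dots,q_n)\to q\quad\iff\quad q\subseteq row(f(s_{q_1},\dots,s_{q_n})).$$

By R-consistency the choice of the $s_q$ does not matter, and $\mathcal R_T$ is the hypothesis used in [8].

## 3 Learning from MQs and EQs

### 3.1 The learner

For a tree or context $u$ over $\Sigma\cup Q$, let $\bar u$ be obtained by replacing every leaf $q\in Q$ with $s_q$. A tree $u$ is *misjudged* if exactly one of "$\mathcal R_T$ accepts $u$" and "$\bar u\in L$" holds. One MQ decides this, and every counterexample is misjudged. Figure 1 shows the learner.

```
Input: Oracles for MQs and EQs.   Output: An FTA.

 1  RED := {a} for some a ∈ Σ_0;  E := {□};
 2  loop
 3     fill the new cells of T using MQs;
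 4     if T is not R-closed then
          add to RED some s ∈ S whose row is prime and not in row(RED);
 5     else if T is not R-consistent then add e[g] from (3) to E;
 6     else if the EQ for R_T yields a counterexample c then
          add EXTRACT(c) to E;
 7     else return R_T.

procedure EXTRACT(u)
 8  write u = d[f(q_1,...,q_n)] with n ≥ 0, f ∈ Σ_n, q_1,...,q_n ∈ Q;
 9  if d[q] is misjudged for some transition f(q_1,...,q_n) → q
       then return EXTRACT(d[q]);
10  else return d with every leaf q ∈ Q replaced by s_q.
```

Figure 1: MATRES with a corrected treatment of counterexamples

The correction is in line 6, where the printed MATRES adds all contexts of $c$ to $E$ and all subtrees of $c$ to $\mathrm{RED}$. We also omit its preliminary EQ on the initial table, whose counterexample is never used.

### 3.2 Why is the output canonical?

**Theorem 1** *If $T$ is R-closed and R-consistent and $\mathcal R_T$ recognizes $L$, then $\mathcal R_T$ is isomorphic to $\mathcal R_L$.*

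**Proof.** Let $\mathcal C_q$ be the set of contexts $e$ such that $e[q]$ is accepted. By (2), every tree $t$ satisfies

$$t^{-1}L=\bigcup_{p\in\delta^*(t)}\mathcal C_p. \tag{4}$$

R-consistency has two immediate consequences.

(a) *If $s\in\mathrm{RED}$ and $p\in\delta^*(s)$, then $p\subseteq row(s)$.* Indeed, let $s=f(s_1,\dots,s_n)$ and $f(p_1,\dots,p_n)\to p$ with $p_i\in\delta^*(s_i)$. By induction $p_i\subseteq row(s_i)$, so $p\subseteq row(f(s_{p_1},\dots,s_{p_n}))\subseteq row(s)$.

(b) *If $p\subseteq q$ are states, then $\mathcal C_p\subseteq\mathcal C_q$.* Indeed, a transition remains a transition when an argument $p$ is replaced by $q$, and $q$ is accepting if $p$ is.

We claim that $q\in\delta^*(s_q)$ for every state $q$, and use induction on the cardinality of $q$. Let $e$ be a witness of $q$. By (4) we have $e\in\mathcal C_p$ for some $p\in\delta^*(s_q)$, and $p\subseteq q$ by (a). If $p\ne q$, then $p\in\delta^*(s_p)$ by induction, and (4) gives $e\in s_p^{-1}L\cap E=p$. This is impossible for a witness of $q$. Hence $p=q$, as claimed.

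By the claim, (a) and (b), the union (4) for $t=s_q$ has $\mathcal C_q$ as its largest term. Therefore

$$\mathcal C_q=s_q^{-1}L\qquad\text{and}\qquad\mathcal C_q\cap E=q.$$

So $q\mapsto\mathcal C_q$ is an injection into the residuals, and $\Box\in q$ iff $\Box\in\mathcal C_q$. We check that it is an isomorphism onto $\mathcal R_L$.

*States.* By (4) every residual is a union of residuals $\mathcal C_p$, so every prime residual is one of them. Conversely, a witness $e$ of $q$ is a witness of $\mathcal C_q$. Otherwise (4) would give $e\in\mathcal C_p\subsetneq\mathcal C_q$ for some $p$, and hence $e\in p\subsetneq q$.

*Transitions.* Let $t=f(s_{q_1},\dots,s_{q_n})$. If $f(q_1,\dots,q_n)\to q$, then $q\in\delta^*(t)$ by the claim, so $\mathcal C_q\subseteq t^{-1}L$ by (4). Conversely, if $\mathcal C_q\subseteq t^{-1}L$, then intersecting with $E$ gives $q\subseteq row(t)$. ■

### 3.3 Why does the learner make progress?

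Each row is the union of the states it contains. From a counterexample, EXTRACT finds a new column in which one of these equations breaks down.

**Lemma 1** *For a counterexample $c$, EXTRACT$(c)$ asks at most $|c|\cdot I_L$ MQs and returns a context $e$ such that the following equivalence fails for some $t\in S$:*

$$e[t]\in L\iff e[s_q]\in L\text{ for some state }q\subseteq row(t). \tag{5}$$

**Proof.** The argument $u$ of every call is misjudged. A single state $q$ is never misjudged, since it is accepting iff $s_q\in L$. So $u$ has a node labeled in $\Sigma$, and a lowest such node gives the decomposition in line 8. Each call asks at most $|Q|\le I_L$ MQs, and each recursion removes one node labeled in $\Sigma$. This gives the bound.

In the last call put $e=\bar d$ and $t=f(s_{q_1},\dots,s_{q_n})$. The left side of (5) says that $\bar u\in L$. No $d[q]$ with $q\subseteq row(t)$ is misjudged, so the right side says that one of them is accepted. By (2) this means that $u$ is accepted. As $u$ is misjudged, the two sides differ. ■

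We measure progress by

$$\Phi(T)=\#\{(r,r')\mid r,r'\text{ rows of }T,\ r\not\subseteq r'\}+\#\{\text{prime rows of }T\}.$$

A table with $\alpha$ rows has $\Phi(T)\le\alpha(\alpha-1)+\alpha\le I_L^2$.

**Lemma 2** *Enlarging $\mathrm{RED}$ or $E$ never decreases $\Phi$. Adding a context in line 5 or 6 increases it.*

**Proof.** Let $T$ have $\alpha$ rows and column set $E$. Let $T'$ be the enlarged table, with rows $row'(s)$. Choose one tree in $S$ for each row of $T$. In $T'$ these trees still have $\alpha$ distinct rows, and all non-inclusions between them persist.

Suppose that $T'$ has a further row. It forms a non-inclusion, in at least one direction, with each of those $\alpha$ rows. These $\alpha$ new pairs make up for the at most $\alpha$ prime rows of $T$. Moreover, $T'$ has at least two rows, hence a nonempty row, hence a prime row. Thus $\Phi(T')>\Phi(T)$.

Otherwise $r\mapsto r\cap E$ is a bijection from the rows of $T'$ to those of $T$. It sends a union of strictly smaller rows to a union of strictly smaller rows, so no prime row is lost either. Thus $\Phi(T')\ge\Phi(T)$, and equality forces the bijection to preserve inclusion and primality in both directions.

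Equality is impossible in line 5, which destroys an inclusion by (3). In line 6, equality would make every $row'(t)$ with $t\in S$ the union of the $row'(s_q)$ with $q\subseteq row(t)$, since these would be the prime rows it contains. Reading this in the new column gives (5) for all $t\in S$, contrary to Lemma 1. ■

**Theorem 2** *The learner in Figure 1 terminates and returns an FTA isomorphic to $\mathcal R_L$. It asks at most $I_L^2$ EQs and fills at most $|\Sigma|\,I_L^{\rho+2}$ cells. Its total number of MQs, including those of EXTRACT, is at most*

$$(\zeta I_L+I_L^{\rho}|\Sigma|)\cdot I_L^2,$$

*and in particular at most (1).*

**Proof.** A tree added in line 4 differs in its row, and so in its residual, from all trees already in $\mathrm{RED}$. Hence $|\mathrm{RED}|\le I_L$ and $|S|\le|\Sigma|\,I_L^\rho$.

By Lemma 2, contexts are added at pairwise different values of $\Phi$ in $\{0,\dots,I_L^2-1\}$. At least one of these values is not used. If $I_L=1$, then $\Phi$ is constant and no context is added. If $I_L\ge2$, the values 1 and 2 are not both used: a table with $\Phi=1$ has a single row $r\neq\emptyset$, and a context $e$ that increases $\Phi$ splits it into $r$ and $r\cup\{e\}$, giving $\Phi=3$. Counting $\Box$, we obtain $|E|\le I_L^2$.

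Every pass through the loop that does not return enlarges $\mathrm{RED}$ or $E$. So the learner terminates, and Theorem 1 applies to its output. Every EQ except the last adds a context, so there are at most $|E|$ EQs. The table has $|S|\cdot|E|$ cells, and by Lemma 1 each counterexample costs at most $\zeta I_L$ further MQs. ■

**Remark** Theorem 1 also shows that the printed MATRES returns $\mathcal R_L$ up to isomorphism whenever it halts, because it halts only on R-closed and R-consistent tables. This includes the case where its preliminary EQ succeeds. The initial table is R-consistent since $|\mathrm{RED}|=1$. If it is not R-closed, then $a\notin L$ and $L\ne\emptyset$, so the hypothesis, whose states are the prime rows of $\mathrm{RED}$, is empty and the EQ fails. ♢

## 4 Discussion

In the proof of Theorem 1, facts (a) and (b) and the claim correspond to Lemma 4, one direction of Lemma 6, and Lemma 7 of [8]. There the claim is derived from Lemma 5, which says that a state accepts exactly the columns listed in its row. That lemma is the reason why $E$ is kept suffix-closed in [2] and "RED-composed" in [8]. Chubachi et al. [4] give up suffix-closure, but enforce the same property by an additional test before each EQ (their Condition 3). The induction over states makes all of these devices unnecessary.

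Theorem 1 also contains Theorem 3 of [8], without its RED-composedness hypothesis. If $\mathcal R_T$ agrees with all cells of $T$, then $T$ is also a table for the language recognized by $\mathcal R_T$. Hence $\mathcal R_T$ is the canonical residual automaton of that language.

Lemma 1 shows where trees differ from strings. For $\rho\le1$ the context $d$ contains no states, so EXTRACT returns a context of $c$, and adding all contexts of $c$ suffices. For $\rho\ge2$ the subtrees beside the path to $\Box$ may already have been replaced by representatives. The required context then need not occur in $c$.

As in [8], the bounds count queries and cells, and they are polynomial for fixed $\rho$. They do not bound the size of the queried trees.

## A Appendix

Neither example is used in the proofs above.

### A.1 A run on which the printed MATRES makes no progress

Let $a,b$ have rank 0, let $f$ have rank 2, and let

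$$L=\{a,\ f(a,a),\ f(a,b),\ f(b,a)\}.$$

There are four residuals. The following table lists every context that occurs in one of them.

| | $\Box$ | $f(\Box,a)$, $f(a,\Box)$ | $f(\Box,b)$, $f(b,\Box)$ |
|---|---|---|---|
| $a$ | 1 | 1 | 1 |
| $b$ | 0 | 1 | 0 |
| $f(a,a)$, $f(a,b)$, $f(b,a)$ | 1 | 0 | 0 |
| all other trees | 0 | 0 | 0 |

We run the algorithm of [8, Figure 6]. Whichever leaf it starts with, its first R-closed table has $a\in\mathrm{RED}$ and $E=\{\Box\}$, and is R-consistent. The hypothesis has one accepting state $q$, with transitions $a\to q$ and $f(q,q)\to q$.

The teacher returns $f(f(a,a),a)$. Of the contexts of this tree, only $\Box$ and $f(\Box,a)$ belong to any residual. There are now four rows, with the same inclusions as the four residuals. So (3) cannot occur, and the table stays R-consistent while $b$ is promoted to $\mathrm{RED}$ if necessary.

However, $row(a)=row(b)\cup\{\Box\}$ is not prime. Every tree with root $f$ and a nonempty row has $a$ as a direct subtree. Hence the hypothesis has no transition for $f$, and it rejects $f(a,a)$.

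The teacher returns $f(a,a)$. This adds only the column $f(a,\Box)$, a copy of the column $f(\Box,a)$, so $f(a,a)$ is still rejected. From now on the teacher can return $f(a,a)$ indefinitely, and the table never changes.

If the teacher eventually returns $f(a,b)$ instead, then $f(\Box,b)$ enters $E$, the row of $a$ becomes prime, and the next hypothesis recognizes $L$. So the number of EQs is unbounded even among terminating runs.

The proof in [8] applies its Lemma 5 to intermediate hypotheses, although that lemma is proved only for hypotheses that agree with the table. In the run above, the state $row(b)$ contains $f(\Box,a)$ but does not accept it.

### A.2 A representative sample on which RESI fails

A finite set $X_+\subseteq L$ is *representative* if it uses every transition of the minimal deterministic automaton for $L$ without failure state. Theorem 2 of [8] asserts that RESI infers $\mathcal R_L$ from such a sample and MQs.

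RESI labels the rows of its table by the subtrees of $X_+$, takes the contexts of $X_+$ as $E$, and repairs R-inconsistencies. Then, for each label $s$ with a non-prime row, it looks for a context $e[g]$ to add, with $e\in E$ and $g$ of depth one. This context must lie in $s^{-1}L$ but in the residual of no label with a strictly smaller row. The states of the output are the prime rows.

We write monadic trees as words, read from the leaf upwards, so that contexts are suffixes. Let

$$A=\{00,01,10,11\},\quad B=\{00,01\},\quad C=\{00,10\},\quad D=\{01,10,11\},$$

$$L=axA\cup bxB\cup cxC\cup dD,\qquad X_+=L\setminus\{ax11,\ d11\}.$$

The sample is representative, since every transition used by the two omitted words is also used by $ax10$, $d10$ or $ax01$. The nonempty residuals are

$$L,\quad xA,\ xB,\ xC,\quad A,\ B,\ C,\ D,\quad \{0,1\},\ \{0\},\ \{1\},\quad\{\varepsilon\}.$$

All are prime except $A$ and $\{0,1\}$, so $\mathcal R_L$ has ten states.

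The initial rows are these twelve sets with all words ending in $11$ removed. They have the same inclusions as the residuals, so the table is R-consistent. The non-prime rows are those of $A$, $\{0,1\}$ and $xA$. For the first two no context qualifies, because these residuals are not prime. For $xA$ the only candidate is $x11$, which would require $11\in E$. Thus RESI adds no context, in whatever order it examines the rows, and returns an automaton with nine states.
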